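# Sharp pairwise solvability conditions for convex set optimization problems and applications to set-valued equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the existence of ideally approximate solutions for the possibly less order relation. The objective is a cone-convex, semicontinuous set-valued map on a compact convex set. Its values are convex subsets of the unit ball of a Banach space ordered by a closed, normal and generating cone. We assume that any two of its worst-case linear scalarizations have a common $\delta$-minimizer. We characterize the cones for which this guarantees solvability with a tolerance tending to zero with $\delta$, uniformly over all such problems. We then prove a gap theorem: the optimal tolerance is $O(\delta)$ if the cone has a bounded base, and at least of order $\delta\log\log(1/\delta)$ otherwise. The latter order is exact in infinite-dimensional $L_p$, $1<p<\infty$, whereas the positive Hilbert–Schmidt operators give the order $\delta\log(1/\delta)$. For single-valued objectives, the tolerance is $O(\delta)$ exactly when the cone does not contain the unit vector bases of $\ell_\infty^n$ uniformly. Finally, under convexity and continuity assumptions, we obtain nonempty and Hausdorff continuous approximate solution maps to parametric set-valued equilibrium problems.

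**Keywords** Approximate solution · Ideal solution · Nonsolid cone · Set optimization problems · Equilibrium problems

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53 · 46B40

## 1 Introduction

An ideal solution of a vector or set optimization problem must compare favourably with every feasible alternative in all criteria at once. Strong vector equilibrium problems impose the same requirement. The continuity of the corresponding approximate solution maps was studied in Anh et al. (2020, 2021). Danh (2025) proposed to measure the error by the positive part of the unit ball instead of an interior vector of the ordering cone. This makes sense for nonsolid cones such as that of $L_p$, and was applied there to set optimization with the possibly less order relation of Jahn and Ha (2011).

The stability results of Danh (2025) assume that the solution sets are nonempty for every positive tolerance. Likewise, the results of Deepan et al. (2026) on ideal Nash equilibria concern games that have such an equilibrium. This is a severe restriction: the objective $(x,1-x)$ on $[0,1]$ has no ideally approximate solution with tolerance below $1/2$. Known existence theorems concern exact solutions and need special structure, for instance proper quasiconvexity (Ferro 1989; Fu 2000). For an approach through cone compactness, see Durea and Florea (2024). This leaves the question of the tolerances at which there are solutions whose stability can be studied.

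We examine a test involving only two scalar problems at a time. Suppose that any two worst-case linear scalarizations of a convex problem, with compact feasible set and values in the unit ball, have a common $\delta$-minimizer. Let $\omega(\delta)$ be the tolerance above which all such problems are solvable. For closed, normal and generating cones, we determine exactly when $\omega(\delta)\to0$ and exactly when $\omega(\delta)=O(\delta)$. We also show that no cone has a rate strictly between $\delta$ and $\delta\log\log(1/\delta)$. For the classical infinite-dimensional spaces with their natural cones, the outcome is as follows.

| Space | Single-valued objectives | Set-valued objectives |
|---|---|---|
| $L_1$ | $O(\delta)$ | $O(\delta)$ |
| $L_p$, $1<p<\infty$ | $O(\delta)$ | $\Theta(\delta\log\log(1/\delta))$ |
| Self-adjoint Hilbert–Schmidt operators | $O(\delta)$ | $\Theta(\delta\log(1/\delta))$ |
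| $\ell_1(\ell_2)$ | $O(\delta)$ | bounded away from $0$ |
| $L_\infty$, $C[0,1]$ | at least $1/2$ | at least $1/2$ |

Only the cones in the last row are solid. For this question, several nonsolid cones thus behave much better than the standard solid ones.

The test makes the optimal value of the scalarized problem approximately subadditive in the weight. The closest earlier work known to us is therefore on approximate convexity and additivity (Hyers and Ulam 1952; Kalton and Roberts 1983; Cabello Sánchez et al. 2005). Our logarithmic examples adapt the entropy function of Ribe (1979). The bound $O(\delta\log(1/\delta))$ follows from Maurey's sampling argument, which is familiar in that theory (Bruck 1981; Dilworth et al. 2000). To our knowledge, the characterizations of the cones and the iterated logarithm are new.

Section 2 introduces the test and a dual formula for the least tolerance. Section 3 contains the existence results, and Sect. 4 the matching lower bounds. In Sect. 5, we turn to parametric set-valued equilibrium problems.

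## 2 Preliminaries

Let $\mathbb Y$ be a real Banach space with closed unit ball $\mathbb B$, ordered by a closed convex cone $\mathcal C\neq\{0\}$. Throughout, $\mathcal C$ is normal and generating, and its interior may be empty. We assume that

$$\|z\|=\inf\{\|c\|\mid -c\le z\le c\}\quad\forall z\in\mathbb Y.\tag{1}$$

Every Banach lattice satisfies (1). In general, by normality and the decomposition theorem of Andô (1962), the right-hand side defines an equivalent norm that satisfies (1). Such a renorming affects only the constants in our results.

Let $\mathcal C^*$ be the dual cone and $\mathbb B^*$ the dual unit ball. We put $\mathbb B_+=\mathbb B\cap\mathcal C$ and $\mathbb B_+^*=\mathbb B^*\cap\mathcal C^*$, and call the elements of $\mathbb B_+^*$ *weights*. We write $[n]=\{1,\dots,n\}$ and

$$\rho(z)=\inf\{\|c\|\mid c\in\mathcal C,\ z\le c\}.$$

Recall that $\mathcal C$ has a *bounded base* if and only if some $M\in\mathbb Y^*$ satisfies $M(c)\ge\|c\|$ on $\mathcal C$.

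We use the minimax theorem of Fan (1953) in the following form. The minimum over a compact convex set and the supremum over a convex set commute for a function that is convex and lower semicontinuous in the first variable and concave in the second.

**Lemma 1**

(a) *The function $\rho$ is sublinear and increasing, and $\rho\le\|\cdot\|$ with equality on $\mathcal C$. Moreover,*
$$\rho(z)<\varepsilon\ \Rightarrow\ z\in\varepsilon\mathbb B_+-\mathcal C\ \Rightarrow\ \rho(z)\le\varepsilon.$$

(b) *For every nonempty convex $A\subset\mathbb Y$, one has $\inf\rho(A)=\max_{\ell\in\mathbb B_+^*}\inf\ell(A)$.*

(c) *If $\mathcal C$ has no bounded base, then for every $\eta>0$ there are unit vectors $p_1,\dots,p_n\in\mathcal C$, not necessarily distinct, with $\|p_1+\dots+p_n\|\le\eta n$.*

*Proof* Assertion (a) follows from (1). The linear minorants of $\rho$ are exactly the weights, so the Hahn–Banach and minimax theorems give (b). If (c) fails, the convex hull of the unit vectors of $\mathcal C$ has positive distance from the origin. Separation then yields a bounded base. □

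By (b), for each $c\in\mathcal C$ we can fix a weight $c^*$ with $c^*(c)=\|c\|$.

Let $K$ be a nonempty compact convex subset of a normed space. We consider the problem

$$\text{(SOP)}\qquad \min\ Q(x)\quad\text{subject to}\quad x\in K,$$

where $Q:K\rightrightarrows\mathbb Y$ has nonempty values.

**Definition 1** (See Danh 2025, Definition 7) Let $\varepsilon>0$. A point $\bar x\in K$ is an *ideally approximate solution* to (SOP), written as $\bar x\in\mathrm{Sol}_+(\mathrm{SOP})(\varepsilon)$, if

$$0\in Q(y)-Q(\bar x)+\varepsilon\mathbb B_+-\mathcal C\quad\forall y\in K.$$

We denote by $\varepsilon_Q$ the infimum of all $\varepsilon$ for which such a point exists. For $\ell\in\mathbb Y^*$, we set

$$\underline q(x,\ell)=\inf\ell(Q(x)),\qquad \overline q(x,\ell)=\sup\ell(Q(x)),$$
$$v(\ell)=\inf_{x\in K}\underline q(x,\ell),\qquad u(\ell)=\inf_{x\in K}\overline q(x,\ell).$$

**Definition 2** The map $Q$ is said to be

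(a) *admissible* if its values are convex subsets of $\mathbb B$, the function $\underline q(\cdot,\ell)$ is lower semicontinuous for every weight $\ell$, and $Q$ is $\mathcal C$-convex, that is,
$$tQ(x_1)+(1-t)Q(x_2)\subset Q(tx_1+(1-t)x_2)+\mathcal C\quad\forall x_1,x_2\in K,\ t\in[0,1];$$

(b) *$\delta$-compatible* if for any two weights $\ell_1,\ell_2$ there is $x\in K$ such that
$$\overline q(x,\ell_i)\le u(\ell_i)+\delta,\quad i=1,2.$$

For $\delta>0$, let $\omega(\delta)$ be the supremum of $\varepsilon_Q$ over all $K$ and all admissible $\delta$-compatible maps $Q$. Let $\omega_1(\delta)$ be the same supremum over single-valued maps. Both functions are nondecreasing, and $\omega_1\le\omega\le2$.

**Remark 1** (a) The values of $Q$ need not be compact or closed. The semicontinuity requirement holds if $Q$ is $\mathcal C$-upper semicontinuous or Hausdorff continuous.

(b) Suppose that for any $x_1,x_2\in K$ some $x\in K$ satisfies $Q(x)\subset Q(x_i)+\delta\mathbb B_+-\mathcal C$ for $i=1,2$. Then $Q$ is $\delta'$-compatible for every $\delta'>\delta$. This applies with $\delta=0$ to a continuous properly quasiconvex map $f$. Indeed, the two nonempty closed sets $\{x\in[x_1,x_2]\mid f(x)\le f(x_i)\}$ cover the segment, and hence they meet.

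(c) A single-valued map with an $\varepsilon$-solution is $\varepsilon$-compatible. For set-valued maps, we use compatibility only as a sufficient condition.

**Lemma 2** *Let $Q$ be admissible and put $r(x)=\sup_{\ell\in\mathbb B_+^*}[\underline q(x,\ell)-u(\ell)]$. Then $r$ is convex and lower semicontinuous, and*

$$\{r<\varepsilon\}\subset\mathrm{Sol}_+(\mathrm{SOP})(\varepsilon)\subset\{r\le\varepsilon\}.$$

*Moreover, with $\mu$ ranging over the finitely supported probability measures on $\mathbb B_+^*$,*

$$\varepsilon_Q=\min_K r=\sup_\mu\ \min_{x\in K}\int[\underline q(x,\ell)-u(\ell)]\,d\mu(\ell).\tag{2}$$

*Proof* For each weight $\ell$, the function $\underline q(\cdot,\ell)$ is convex and lower semicontinuous. By Lemma 1(b), $r(x)=\sup_{y\in K}\inf\rho(Q(x)-Q(y))$. The inclusions now follow from Lemma 1(a), and (2) from the minimax theorem. □

**Lemma 3** *Let $Q$ be admissible and $\delta$-compatible. Then $u$ is positively homogeneous and $1$-Lipschitz, and*

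$$\underline q(x,\ell)+u(\ell')\le\overline q(x,\ell+\ell')\quad\forall x\in K,\ \ell,\ell'\in\mathbb Y^*,\tag{3}$$

$$u(\ell+\ell')\le u(\ell)+u(\ell')+\delta(\|\ell\|+\|\ell'\|)\quad\forall\ell,\ell'\in\mathcal C^*.\tag{4}$$

*Proof* The first assertions and (3) follow from the definitions. For (4), apply compatibility to the normalizations of $\ell,\ell'$ and use the sublinearity of $\overline q(x,\cdot)$. □

Two further properties of the cone will be needed.

**Definition 3** (a) Let $N(\mathcal C)$ be the least integer $N$ such that $\|g_1+\dots+g_N\|>2$ whenever $g_i\in\mathcal C$ and $\|g_i\|\ge1$ for all $i$. If there is none, we put $N(\mathcal C)=\infty$ and say that $\mathcal C$ *contains the unit vector bases of $\ell_\infty^n$ uniformly*.

(b) The cone $\mathcal C$ has the *block property* if for every $\eta>0$ there is an integer $k$ for which the following holds. Given any weights $\varphi_1,\dots,\varphi_n$, there are $M\in\mathcal C^*$ with $\|M\|\le k$ and at least $n/k$ pairwise disjoint sets $S\subset[n]$ such that

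$$\operatorname{conv}\{\varphi_i\mid i\in S\}\cap(M-\mathcal C^*+\eta\mathbb B^*)\neq\emptyset.\tag{5}$$

The block property thus asks for proportionally many convex blocks with a common approximate upper bound. Note that $N(\mathcal C)\le 2^p+1$ in $L_p$, $1\le p<\infty$, while $N(\mathcal C)=\infty$ in $L_\infty[0,1]$ and $C[0,1]$.

## 3 Existence of ideally approximate solutions

We begin with single-valued objectives. The first part of the proof is a finite version of the classical use of monotone sequences in fully regular cones (Krasnosel'skii 1964).

**Theorem 1** *If $N(\mathcal C)<\infty$, then $\omega_1(\delta)\le(N(\mathcal C)+2)\delta$. Otherwise, $\omega_1(\delta)\ge1/2$ for every $\delta>0$.*

*Proof* Let $N=N(\mathcal C)<\infty$, and let $f:K\to\mathbb Y$ be admissible and $\delta$-compatible. For $y_1,y_2\in K$, the minimax theorem and (4) give

$$\min_{x\in K}\max_{i=1,2}\rho(f(x)-f(y_i))=\sup\,[u(\ell_1+\ell_2)-\ell_1(f(y_1))-\ell_2(f(y_2))]\le\delta,\tag{6}$$

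where the supremum is over $\ell_1,\ell_2\in\mathcal C^*$ with $\|\ell_1\|+\|\ell_2\|\le1$.

Fix $\eta>0$ and let $x_0$ minimize $r$. Given $x_j$, choose $y_j$ with $\rho(f(x_j)-f(y_j))\ge\varepsilon_f-\eta$, and let $x_{j+1}$ attain the minimum in (6) for the pair $x_j,y_j$. There is $b_j\in(\delta+\eta)\mathbb B_+$ such that

$$g_j:=f(x_j)-f(x_{j+1})+b_j\in\mathcal C.$$

By Lemma 1(a),

$$\|g_j\|\ge\varepsilon_f-\eta-\delta,\qquad \|g_0+\dots+g_{N-1}\|\le\varepsilon_f+N(\delta+\eta).$$

Hence $2(\varepsilon_f-\eta-\delta)\le\varepsilon_f+N(\delta+\eta)$. Letting $\eta\to0$ proves the first assertion.

Now let $N(\mathcal C)=\infty$. For each $n$, take $g_1,\dots,g_n\in\mathcal C$ with $\|g_i\|\ge1$ whose sum $g$ has norm at most $2$. On the unit simplex of $\mathbb R^n$, the map

$$f(x)=-\frac1{2\log(n+1)}\sum_{i=1}^n\log(1+nx_i)\,g_i$$

is admissible. With $\delta_n=\log2/\log(n+1)$, we have $f((x+y)/2)\le f(x)+\delta_ng/2$ for all $x,y$. The midpoint of two scalar minimizers therefore shows that $f$ is $\delta_n$-compatible.

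Given $x$, choose $i$ with $x_i\le1/n$ and put $y=(x+\mathbf e_i)/2$. Then

$$f(x)-f(y)\ge\tfrac12(1-\delta_n)g_i-\tfrac12\delta_ng.$$

Thus $\varepsilon_f\ge(1-3\delta_n)/2$, and it remains to let $n\to\infty$. □

For set-valued objectives, we have the following result. We refer to Lindenstrauss and Tzafriri (1979, Sects. 1.d–1.f) for type and for the convexity and concavity of Banach lattices.

**Theorem 2** *The following statements hold as $\delta\to0$.*

(a) *If $\mathcal C$ has a bounded base, then $\omega(\delta)=O(\delta)$.*

(b) *If $\mathcal C$ has the block property, then $\omega(\delta)\to0$.*

(c) *If $\mathbb Y$ has nontrivial type, then $\omega(\delta)=O(\delta\log(1/\delta))$.*

(d) *If $\mathbb Y$ is a Banach lattice of nontrivial type with positive cone $\mathcal C$, then $\omega(\delta)=O(\delta\log\log(1/\delta))$.*

*Proof* Let $Q$ be admissible and $\delta$-compatible.

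(a) Let $M(c)\ge\|c\|$ on $\mathcal C$, and choose $x$ with $\overline q(x,M)\le u(M)+\delta$. Every weight $\ell$ satisfies $M-\ell\in\mathcal C^*$. By (3) and (4),

$$\underline q(x,\ell)\le u(M)-u(M-\ell)+\delta\le u(\ell)+(\|M\|+3)\delta.$$

(b) Fix $\eta\in\,]0,1]$, take $k$ from Definition 3(b), and choose $j$ with $(1-\frac1{4k})^j\le\eta$.

A finitely supported positive measure $\nu$ on $\mathbb B_+^*$ of mass $|\nu|>0$ dominates $|\nu|/2$ times the empirical distribution of some list $\varphi_1,\dots,\varphi_n$. Among the sets $S$ that the block property provides for this list, at least $n/(2k)$ have at most $2k$ elements. Each of them carries a probability measure whose barycenter lies in the intersection (5). Subtract $|\nu|/(2n)$ times each of these measures from $\nu$. What remains is a nonnegative measure of mass at most $(1-\frac1{4k})|\nu|$.

Starting from a measure $\mu$ as in (2), repeat this step $j$ times and let $M$ be the sum of the functionals obtained. Then $\|M\|\le jk$. Apart from a remainder of mass at most $\eta$, the measure $\mu$ is a nonnegative combination of probability measures $\pi$ with at most $2k$ atoms and barycenters in $M-\mathcal C^*+\eta\mathbb B^*$.

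Choose $x$ with $\overline q(x,M)\le u(M)+\eta$. If $b$ is the barycenter of such a measure $\pi$, take $w\in\mathcal C^*$ with $\|M-b-w\|\le\eta$. The concavity of $\underline q(x,\cdot)$ and Lemma 3 yield

$$\begin{aligned}\int\underline q(x,\cdot)\,d\pi&\le u(M)-u(M-b)+\eta\le u(b+w)-u(w)+3\eta\\&\le u(b)+(jk+3)\delta+3\eta\le\int u\,d\pi+(jk+2k+3)\delta+3\eta.\end{aligned}$$

The integrand in (2) is at most $2$. Hence $\omega(\delta)\le5\eta+(jk+2k+3)\delta$, which proves (b).

(c) Let $\zeta$ be a random weight with finitely many values, and put $m=\mathbb E\zeta$. By (2) and the concavity of $\underline q(x,\cdot)$, it suffices to bound

$$\Delta:=v(m)-\mathbb Eu(\zeta)$$

independently of $\zeta$. Below, $c$ denotes constants depending only on $\mathbb Y$.

Let $\bar\zeta_i$ be the average of $2^i$ independent copies of $\zeta$. Nontrivial type passes to the dual, so there is $\theta<1$, depending only on $\mathbb Y$, such that

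$$\mathbb E\|\bar\zeta_i-m\|\le c\,\theta^i.\tag{7}$$

By (4), $\mathbb Eu(\bar\zeta_i)\le\mathbb Eu(\zeta)+i\delta$. Since $v(m)\le u(m)$, we get $\Delta\le i\delta+c\theta^i$. We conclude by taking $i$ of order $\log(1/\delta)$.

(d) We keep the notation of (c). The idea is to subtract $m$ at each averaging step, which (3) permits without error.

Fix $M\in\mathcal C^*$ and define random elements of $\mathbb Y^*$ by

$$V_0=M,\qquad V_{j+1}=\tfrac12(V_j'+V_j'')+\zeta-m,$$

where $V_j',V_j''$ are copies of $V_j$ and $V_j',V_j'',\zeta$ are independent. Then $V_j$ has the law of $M+\sum_{i<j}(\bar\zeta_i-m)$ with independent summands. By (7), $\mathbb E\|V_j\|\le\|M\|+c$.

From (3), we have

$$u(V_{j+1})+v(m)\le u\big(\tfrac12(V_j'+V_j'')+\zeta\big).$$

On the right, we replace $V_j',V_j''$ by their positive parts, apply (4) twice, and return to $V_j',V_j''$. Since $u$ is $1$-Lipschitz, this gives

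$$\Delta\le\mathbb Eu(V_j)-\mathbb Eu(V_{j+1})+\delta(1+2\mathbb E\|V_j\|)+2\mathbb E\|V_j^-\|.$$

The sequence $\mathbb Eu(V_j)$ is bounded. Averaging over $j$ and passing to the limit, we obtain

$$\Delta\le\delta(2\|M\|+c)+2\sup_j\mathbb E\|V_j^-\|.\tag{8}$$

We now choose $M$. The lattice $\mathbb Y^*$ is $a$-convex and $b$-concave for some $1<a\le2\le b<\infty$. Hence $s=(\mathbb E\zeta^a)^{1/a}$ satisfies $\|s\|\le c$. For a positive integer $k$, put

$$c_a=\sum_{i\ge0}2^{-i(a-1)},\qquad M=(k+c_a+1)s.$$

By Kakutani's theorem, the ideal generated by the values of $\zeta$ is a lattice of continuous functions, so we may argue pointwise. Where $s=0$, all $V_j$ vanish.

Where $s>0$, the scalar variable $X=\zeta/s\ge0$ satisfies $\mathbb EX\le1=\mathbb EX^a$. Since $e^{-x}-1+x\le\min\{x,x^a\}$ for $x\ge0$, we have

$$\log\mathbb E\exp(-t(X-\mathbb EX))\le\min\{t,t^a\}\quad\forall t\ge0.$$

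By independence,

$$\log\mathbb E\exp\big(-2^k(V_j-M)/s\big)\le\sum_{i\ge0}2^i\min\{2^{k-i},2^{a(k-i)}\}=2^k(k+c_a).$$

Markov's inequality now gives $\mathbb P(V_j^->ts)\le\exp(-2^k-t)$ for $t\ge0$, and so

$$\big(\mathbb E(V_j^-)^b\big)^{1/b}\le c\exp(-2^k/b)\,s.$$

By $b$-concavity, $\mathbb E\|V_j^-\|\le c\exp(-2^k/b)$. Thus (8) becomes

$$\Delta\le c\big(k\delta+\exp(-2^k/b)\big).$$

Taking the least $k$ with $2^k\ge b\log(1/\delta)$ completes the proof. □

**Remark 2** The recursion in (d) is of the kind that defines the limit law of Quicksort, whose left tail is also doubly exponential (Janson 2015).

## 4 Sharpness of the existence results

The lower bounds of this section come from one construction. It starts from a family of sets in which any two weights can be nearly optimized together. It then lowers the points of these sets in a way that two given weights hardly detect.

**Lemma 4** *Let $1\le R\le D$, $D'\ge1$ and $L,\gamma>0$. Let $\ell_1,\dots,\ell_n,\varphi_1,\dots,\varphi_n$ be weights, and let $\mathcal A$ be a family of nonempty subsets of $D\mathbb B$ lying in one finite-dimensional subspace. Assume that*

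(i) *for any two weights, there is $A\in\mathcal A$ such that each of them satisfies $\inf\ell(A)\ge\sup_{A'\in\mathcal A}\inf\ell(A')-\gamma$;*

(ii) *for each $i$, there is $A\in\mathcal A$ with $\inf\ell_i(A)\ge R-1$;*

(iii) *for each $a\in\bigcup\mathcal A$, one has $\max_i\ell_i(a)\le R+2$, and the set $S(a)=\{i\mid\ell_i(a)>2\}$ has at most $L$ elements;*

(iv) *for any weights $\ell,\ell'$, there is $I\subset[n]$ with $|I|\le n/R$ such that every $S\subset[n]\setminus I$ with $|S|\le L$ admits $p_S\in D'\mathbb B_+$ satisfying*
$$(\ell+\ell')(p_S)<1/D,\qquad\varphi_i(p_S)\ge1\quad\forall i\in S.$$

*Then $\omega((\gamma+4)t)\ge(R/4-4)t$ whenever $0<t\le1/(5DD')$.*

*Proof* A system $(I,(p_S))$ that works in (iv) for one pair of weights works on a weak\* neighborhood of that pair. By compactness, finitely many systems serve all pairs. Let $\mathcal P$ consist of the sets

$$P=\operatorname{cl}\operatorname{conv}\{a-4D\,p_{S(a)\setminus I}\mid a\in A\},$$

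where $A\in\mathcal A$ and $(I,(p_S))$ is one of these systems. All these sets lie in $5DD'\mathbb B$ and in one finite-dimensional subspace.

Identify compact convex sets with their support functions, and let $K$ be the closed convex hull of $\mathcal P$. It is compact by Blaschke's theorem. The map $Q(P)=-tP$ is affine, Hausdorff continuous and admissible on $K$. The functions $P\mapsto\inf\ell(P)$ and $P\mapsto\sup\ell(P)$ are affine and continuous, so the upper bounds below pass from $\mathcal P$ to $K$.

Every weight satisfies $\inf\ell(P)\le\inf\ell(A)$. If the system serves the pair $\ell,\ell'$, then $\inf\ell(P)\ge\inf\ell(A)-4$, and likewise for $\ell'$. By (i), $Q$ is $(\gamma+4)t$-compatible.

Put $\psi_i=\ell_i+\frac R{4D}\varphi_i$, so that $\psi_i/2$ is a weight. For $a\in A$ and $p=p_{S(a)\setminus I}$,

$$\psi_i(a-4Dp)\le\ell_i(a)+R/4-R\varphi_i(p).$$

By (iii) and (iv), the right-hand side is at most $2+R/4$ for $i\notin I$, and at most $2+5R/4$ for $i\in I$. Therefore

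$$\frac1n\sum_{i=1}^n\sup\psi_i(P)\le3+R/4\quad\forall P\in K.$$

On the other hand, for each $i$ we can combine the set in (ii) with a system serving the pair $\psi_i/2,\psi_i/2$. This gives $P_i\in\mathcal P$ with $\inf\psi_i(P_i)\ge3R/4-5$. Applying (2) to the uniform distribution on the weights $\psi_i/2$, we obtain $\varepsilon_Q\ge t(R/4-4)$. □

For an integer $k\ge2$, we now put

$$R=\log(k+1),\qquad\Xi=\Big\{\xi\in\mathbb R^n_+\ \Big|\ \sum_i(e^{\xi_i}-1)\le k\Big\}.$$

Every $\xi\in\Xi$ satisfies $\xi_i\le R$ and $\sum_i\xi_i\le k$, and the vectors $R\mathbf e_i$ belong to $\Xi$. For $\xi,\xi'\in\Xi$, define $\xi*\xi'=\log((e^\xi+e^{\xi'})/2)$ coordinatewise. Then

$$\xi*\xi'\in\Xi,\qquad \xi*\xi'\ge\max\{\xi,\xi'\}-\log2.\tag{9}$$

We also need the following result, in which the $\sigma_i$ are independent random signs.

**Lemma 5** (See Elton 1983) *For every $\kappa>0$ there is $\alpha\in\,]0,1]$ with the following property. If $z_1,\dots,z_m$ lie in the unit ball of a real Banach space and $\mathbb E\|\sum_i\sigma_iz_i\|\ge\kappa m$, then there is $S\subset[m]$ with $|S|\ge\alpha m$ such that $\|\sum_{i\in S}t_iz_i\|\ge\alpha\sum_{i\in S}|t_i|$ for all real $t_i$.*

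**Theorem 3** *If $\mathcal C$ does not have the block property, then $\inf_{\delta>0}\omega(\delta)>0$.*

*Proof* Let $\eta\in\,]0,1]$ be a number for which no integer works in Definition 3(b).

⋄ *The weights contain $\ell_1^n$-bases uniformly.* Suppose that, for some $m$, all lists of $m$ weights satisfy $\mathbb E\|\sum_i\sigma_i\ell_i\|\le\eta m/4$. Given $n\ge m$ weights, select $\lfloor n/m\rfloor$ disjoint blocks of size $m$ at random. Pair the elements of two blocks and exchange each pair with probability $1/2$. This does not change the distribution, so the expected distance between two block averages is at most $\eta/2$.

For some selection, at least half of the block averages are thus within $\eta$ of the first one, which we take as $M$. For $n<m$, the set $S=\{1\}$ suffices. Hence the integer $4m$ works in Definition 3(b), a contradiction.

By Lemma 5, there is $\alpha\in\,]0,1]$ such that, for every $n$, some weights $\ell_1,\dots,\ell_n$ satisfy $\|\sum_it_i\ell_i\|\ge\alpha\sum_i|t_i|$ for all $t$. Put $Ta=(\ell_i(a))_{i\le n}$. By duality, each vertex of $[-1,1]^n$ has a preimage under $T$ of norm at most $2/\alpha$. Let $E$ be the span of these preimages. Every $x\in\mathbb R^n$ then has a preimage in $E$ of norm at most $2\|x\|_\infty/\alpha$.

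⋄ *Condition (iv) of Lemma 4.* Fix $k\ge2$ and put $D=6R/\alpha$, $D'=1/\eta$ and $L=k$. Take an integer $k'\ge\max\{kR,2D/\eta\}$ and weights $\varphi_1,\dots,\varphi_n$ for which $k'$ does not work in Definition 3(b).

Given weights $\ell,\ell'$, put $M=D(\ell+\ell')/\eta$. Let $I$ be the union of a maximal disjoint family of sets of size at most $k$ satisfying (5). Then $|I|\le kn/k'\le n/R$.

If $S\subset[n]\setminus I$ is nonempty and $|S|\le k$, then (5) fails. Weak\* separation gives a unit vector $p\in\mathcal C$ with $\varphi_i(p)\ge M(p)+\eta$ for $i\in S$. In particular, $M(p)<1$. We take $p_S=p/\eta$ and $p_\emptyset=0$.

⋄ *Conditions (i)–(iii) of Lemma 4.* With $\ell_i$, $T$ and $E$ chosen for this $n$, let $\mathcal A$ consist of the nonempty sets

$$A_\xi=\Big\{a\in E\cap D\mathbb B\ \Big|\ Ta\ge\xi,\ \sum_i(e^{\ell_i(a)}-1)\le2k\Big\},\qquad\xi\in\Xi.$$

Condition (ii) holds with $\xi=R\mathbf e_i$. Condition (iii) holds because $0\le\ell_i(a)\le R+1$ and $\sum_i\ell_i(a)\le2k$.

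For (i), let $a\in A_{\xi*\xi'}$, $x=Ta$ and $x'=\max\{\xi,x-\log2\}$. Then $\sum_i(e^{x_i'}-1)\le2k$, and $\|x'-x\|_\infty\le1$ by (9). Since $\|x+R(x'-x)\|_\infty\le3R$, there is $b\in E\cap D\mathbb B$ with $Tb=x+R(x'-x)$. The point $a+(b-a)/R$ is mapped to $x'$ and belongs to $A_\xi$. Hence

$$A_{\xi*\xi'}\subset A_\xi+(12/\alpha)\mathbb B,$$

and the same holds with $A_{\xi'}$ on the right. Choosing $\xi$ and $\xi'$ optimal within $1$ for the two weights gives (i) with $\gamma=1+12/\alpha$.

We apply Lemma 4 with $t=\alpha\eta/(30R)$ and let $k\to\infty$. This yields $\omega(\delta)\ge\alpha\eta/120$ for every $\delta>0$. □

The next example shows that the single-valued and set-valued problems differ qualitatively.

**Example 1** Let $\mathbb Y=\ell_1(\ell_2)$ with its lattice cone. Positive vectors satisfy $\|\sum_ig_i\|^2\ge\sum_i\|g_i\|^2$, so $N(\mathcal C)\le5$ and $\omega_1(\delta)\le7\delta$.

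Given $n$, label $n^n$ components of $\mathbb Y^*=\ell_\infty(\ell_2)$ by the maps $h:[n]\to[n]$. Let $\varphi_i$ have $h$th component $\mathbf e_{h(i)}$, and let its unlabelled components be zero. Suppose that disjoint sets $S_1,\dots,S_d$ satisfy (5) with $\eta=1/2$, and choose $h$ equal to $j$ on $S_j$. The $h$th component of $M$ then has $d$ coordinates that are at least $1/2$. Thus $d\le4\|M\|^2$, whatever $n$ is. The block property fails, and $\omega$ is bounded away from zero.

We pass to quantitative lower bounds.

**Lemma 6** *Assume that $\mathcal C$ has no bounded base. Let $k\ge2$ be an integer and $H\ge1$. Suppose that for all $n$ and $\eta>0$ there are nonempty finite sets $Z_1,\dots,Z_n\subset\mathbb Y$ and weights $\ell_1,\dots,\ell_n$ such that*

(Z1) *$\|\sum_ix_iz_i\|\le H\|x\|_2$ for all $x\in\mathbb R^n$ and $z_i\in Z_i$;*

(Z2) *for every $S\subset[n]$ with $|S|\le k$, there are $z_i\in Z_i$ with $\rho(\sum_{i\in S}z_i)\le3$;*

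(Z3) *$|\ell_i(z)-\mathbf 1_{\{i=j\}}|\le\eta$ for all $i,j$ and $z\in Z_j$.*

*Then $\omega(\delta)\ge\delta(\log k-16)/32$ whenever $0<\delta\le k^{-5}H^{-4}$.*

*Proof* We apply Lemma 4 with $D=kH^2R$ and $L=D'=kD$.

By Lemma 1(c), there are unit vectors $p_1,\dots,p_n\in\mathcal C$ whose average has norm at most $1/(4RLD)$. By Markov's inequality, condition (iv) holds with

$$\varphi_i=p_i^*,\qquad I=\{i\mid(\ell+\ell')(p_i)>1/(2LD)\},\qquad p_S=\sum_{i\in S}p_i.$$

Take $Z_i$ and $\ell_i$ for this $n$ and $\eta=1/L$. Put $W=\{x\in[0,R]^n\mid\sum_ix_i\le L\}$ and

$$A_\xi=\Big\{\sum_ix_iz_i\ \Big|\ x\in W,\ x\ge\xi,\ z_i\in Z_i\Big\},\qquad\xi\in\Xi.$$

On $W$, we have $\|x\|_2\le\sqrt{RL}=D/H$, so $A_\xi\subset D\mathbb B$. By (Z3), $|\ell_i(\sum_jx_jz_j)-x_i|\le1$. This gives (ii) and (iii).

It remains to check (i). For a weight $\ell$, put $\tau_i=\min\ell(Z_i)$. Applying (Z1) to $x=\tau$ and the minimizing points, we find $\|\tau\|_2\le H$. Hence

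$$h:=\max_{x\in W}\langle\tau^-,x\rangle\le D.$$

Since $\inf\ell(A_\xi)=\min\{\langle\tau,x\rangle\mid x\in W,\ x\ge\xi\}$, we have

$$\langle\tau^+,\xi\rangle-h\le\inf\ell(A_\xi)\le\langle\tau^+,\xi\rangle-h+1.\tag{10}$$

Indeed, the first inequality is immediate. For the second, let $x^0$ attain $h$ and vanish where $\tau_i\ge0$. Then $\max\{\xi,(1-k/L)x^0\}$ is feasible, and $kh/L\le1$.

By (Z2), any $k$ coordinates of $\tau^+$ have sum at most $3$. By (9), the vector $d=(\xi-\xi*\xi')^+$ satisfies $0\le d_i\le1$ and $\sum_id_i\le k$. Consequently,

$$\langle\tau^+,\xi*\xi'\rangle\ge\langle\tau^+,\xi\rangle-3.$$

Choose $\xi$ to maximize $\langle\tau^+,\cdot\rangle$ on $\Xi$, and choose $\xi'$ in the same way for the second weight. By (10), the set $A_{\xi*\xi'}$ satisfies (i) with $\gamma=4$.

Finally, $DD'=k^3R^2H^4\le k^5H^4$, so Lemma 4 applies with $t=\delta/8$. □

**Theorem 4** *If $\mathcal C$ has no bounded base, then*

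$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\delta\log\log(1/\delta)}\ge\frac1{32}.$$

*Proof* By Theorem 1, we may assume that $N=N(\mathcal C)$ is finite. We verify (Z1)–(Z3) with $H=c2^k$, where $c\ge1$ depends only on $N$. The theorem then follows from Lemma 6, with $k$ of order $\log(1/\delta)$.

We use the following consequence of Definition 3(a):

$$\text{a sum of $N^j$ vectors of $\mathcal C$, each of norm at least $t$, has norm at least $2^jt$.}\tag{11}$$

⋄ *Selection of positive vectors.* We claim that for every $m$ there are unit vectors $p_1,\dots,p_m\in\mathcal C$ whose partial sums $p_A=\sum_{j\in A}p_j$ satisfy

$$p_A^*(p_{A'})\le1\ \text{ if }A\cap A'=\emptyset,\qquad\big|\|p_A\|-\|p_{A'}\|\big|\le1\ \text{ if }|A|=|A'|.\tag{12}$$

Let $m'$ be large. By Lemma 1(c), we can draw $p_1,\dots,p_{m'}$ independently from a finitely supported distribution on the unit vectors of $\mathcal C$ whose mean has norm at most $2^{-m'}/m'$. By independence,

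$$\mathbb E\sum_{A\subset[m']}p_A^*(p_{[m']\setminus A})\le1.$$

Some outcome therefore has the first property in (12).

As in Brunel and Sucheston (1974), we now apply Ramsey's theorem. For each size up to $m$, color the sets $A$ of that size by $\lfloor\|p_A\|\rfloor$. If $m'$ is large enough, some subfamily of $m$ vectors is homogeneous for all these colorings. It satisfies (12).

⋄ *A positive operator on the discrete cube.* Fix $n$, $k$ and $\eta$. Give $\Sigma=\{-1,1\}^n$ the uniform probability. Take $m$ divisible by $2^n$, and put $\Phi=\|p_{[m/2]}\|\ge1$. By (11), $\Phi\to\infty$ as $m\to\infty$.

Split $[m]$ at random into equal blocks $B_\sigma$, $\sigma\in\Sigma$. Put $A_i=\bigcup_{\sigma_i=1}B_\sigma$ and $\ell_i=p_{A_i}^*$.

If $\sigma_i=-1$, then $0\le\ell_i(p_{B_\sigma})\le1$ by (12). If $\sigma_i=1$, then, conditionally on $A_i$, the block $B_\sigma$ is a uniformly distributed subset of $A_i$ of its size. Hence $\ell_i(p_{B_\sigma})$ has conditional mean $2^{1-n}\|p_{A_i}\|$. The events $j\in B_\sigma$ are negatively correlated, so its conditional variance is at most

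$$\sum_{j\in A_i}\ell_i(p_j)^2\le\|p_{A_i}\|\le\Phi+1.$$

For large $m$, Chebyshev's inequality and (12) provide a splitting such that

$$|\Phi^{-1}\ell_i(p_{B_\sigma})-2^{-n}(1+\sigma_i)|\le2^{-n-k}\eta\quad\forall i,\sigma.$$

Fix this splitting and define the positive operator $J:\mathbb R^\Sigma\to\mathbb Y$ by

$$Jf=\Phi^{-1}\sum_{\sigma\in\Sigma} f(\sigma)\,p_{B_\sigma}.$$

Then $\|J1\|\le3$ and

$$|\ell_i(Jf)-\mathbb E[(1+\sigma_i)f]|\le2^{-k}\eta\|f\|_\infty.\tag{13}$$

Let $U\subset\Sigma$ satisfy $N^{-j-1}<\mathbb P(U)\le N^{-j}$. There are $N^j$ disjoint sets $U'\subset\Sigma$ of the same size as $U$. Since every nonempty partial sum has norm at least $1$, (12) gives $\|J\mathbf 1_{U'}\|\ge\|J\mathbf 1_U\|/2$. By (11),

$$\|J\mathbf 1_U\|\le6\cdot2^{-j}\le12\,\mathbb P(U)^\beta,\qquad\beta=1/\log_2N.$$

Combining this with (1), we obtain

$$\|Jf\|\le\|J|f|\|\le12\int_0^\infty\mathbb P(|f|>t)^\beta\,dt.\tag{14}$$

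⋄ *The sets $Z_i$.* Let $Z_i$ consist of the vectors $Jf_i$, where

$$f_i=\sigma_i\prod_{j\in S}(1-\sigma_j),\qquad S\subset[i-1],\quad|S|<k.$$

Any choice of $f_1,\dots,f_n$ is a martingale difference sequence bounded by $2^k$. For $x\ne0$, the inequality of Azuma (1967) gives

$$\mathbb P\Big(\Big|\sum_ix_if_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\cdot4^k\|x\|_2^2}\Big).$$

Together with (14), this proves (Z1) with $H=c2^k$.

For $|S|\le k$, we have the telescoping identity

$$\sum_{i\in S}\sigma_i\prod_{j\in S,\,j<i}(1-\sigma_j)=1-\prod_{i\in S}(1-\sigma_i)\le1.$$

Applying $J$ gives (Z2). Finally, $\mathbb E[(1+\sigma_i)f_j]=\mathbf 1_{\{i=j\}}$, so (Z3) follows from (13). □

The following example shows that Theorem 2(c) is sharp, and that the lattice assumption in Theorem 2(d) cannot be dropped even in a Hilbert space.

**Example 2** Let $\mathbb Y$ be the space of self-adjoint Hilbert–Schmidt operators on a real Hilbert space with orthonormal basis $\mathbf e_0,\mathbf e_1,\dots$, and let $\mathcal C$ be the positive semidefinite cone. This cone is self-dual, which gives (1) and $N(\mathcal C)\le5$. It has no bounded base, since the averages of the operators $\mathbf e_i\otimes\mathbf e_i$ tend to zero.

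Put $w_S=\mathbf e_0-\sum_{j\in S}\mathbf e_j$ and

$$Z_i=\{2(w_S\otimes w_S-w_{S\cup\{i\}}\otimes w_{S\cup\{i\}})\mid S\subset[i-1],\ |S|<k\}.$$

Each element of $Z_i$ equals $2(w_S\otimes\mathbf e_i+\mathbf e_i\otimes w_S-\mathbf e_i\otimes\mathbf e_i)$. Hence the sets $Z_i$ are mutually orthogonal, and (Z1) holds with $H=\sqrt{12k}$.

Telescoping produces sums bounded above by $2\mathbf e_0\otimes\mathbf e_0$, which gives (Z2). The weights $\ell_i(z)=\frac12\langle z(\mathbf e_0+\mathbf e_i),\mathbf e_0+\mathbf e_i\rangle$ satisfy (Z3) with zero error.

Lemma 6 thus applies whenever $144k^7\delta\le1$. Together with Theorem 2(c), it gives $\omega(\delta)=\Theta(\delta\log(1/\delta))$.

Theorems 2, 3 and 4 yield our main result.

**Theorem 5** *Let $\mathcal C$ be a closed, normal and generating cone in a Banach space $\mathbb Y$. Then, as $\delta\to0$,*

(a) *$\omega(\delta)\to0$ if and only if $\mathcal C$ has the block property;*

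(b) *$\omega(\delta)=O(\delta)$ if and only if $\omega(\delta)=o(\delta\log\log(1/\delta))$, if and only if $\mathcal C$ has a bounded base;*

(c) *$\omega(\delta)=\Theta(\delta\log\log(1/\delta))$ if $\mathbb Y$ is an infinite-dimensional Banach lattice of nontrivial type with positive cone $\mathcal C$.*

*Proof* It only remains to note that the cone in (c) has no bounded base. Such a lattice is $a$-convex for some $a>1$ and contains an infinite sequence of disjoint positive unit vectors. The averages of this sequence tend to zero. □

**Remark 3** We do not determine the exact order of $\omega$ for every cone with the block property. For a cone without a bounded base in a space of nontrivial type, it lies between $\delta\log\log(1/\delta)$ and $\delta\log(1/\delta)$, and both ends occur.

## 5 Application to parametric set-valued equilibrium problems

Let $\Omega$ be a nonempty convex subset of a normed space and $\Lambda$ a metric space. Let $K:\Lambda\rightrightarrows\Omega$ and $F,G:\Omega\times\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values. Following Danh (2025), we consider

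$$\mathrm{Sol}_+(\mathrm{SEP})(\varepsilon,\lambda)=\{x\in K(\lambda)\mid0\in F(x,y,\lambda)+\varepsilon\mathbb B_+-\mathcal C\quad\forall y\in K(\lambda)\}.$$

In the next result, the nonemptiness of these sets is part of the conclusion.

**Theorem 6** *Assume that*

(i) *$K$ is continuous with convex and compact values;*

(ii) *$G$ is Hausdorff continuous, and $G(x,\cdot,\lambda)$ is admissible and $\delta$-compatible on $K(\lambda)$ for all $\lambda\in\Lambda$ and $x\in K(\lambda)$;*

(iii) *$G(x,y,\lambda)-G(x,x,\lambda)\subset F(x,y,\lambda)-\mathcal C$ for all $\lambda\in\Lambda$ and $x,y\in K(\lambda)$.*

*Then $\mathrm{Sol}_+(\mathrm{SEP})$ has nonempty values on $]\omega(\delta),+\infty[\,\times\Lambda$. It is Hausdorff continuous there if, in addition,*

(iv) *$F$ is Hausdorff continuous, and $F(\cdot,y,\lambda)$ is $(-\mathcal C)$-convex on $K(\lambda)$ for all $\lambda\in\Lambda$ and $y\in K(\lambda)$.*

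*If $G$ is single-valued, then $\omega$ can be replaced by $\omega_1$.*

*Proof* ⋄ *Nonemptiness.* Fix $\lambda$ and $\varepsilon>\omega(\delta)$. Let $r_x$ be the function of Lemma 2 for the map $G(x,\cdot,\lambda)$. The sets

$$\Psi(x)=\{z\in K(\lambda)\mid r_x(z)<\varepsilon\}$$

are nonempty and convex. Since $G(\cdot,\cdot,\lambda)$ is uniformly Hausdorff continuous on $K(\lambda)^2$, each set $\{x\mid z\in\Psi(x)\}$ is open.

By Browder (1968), a set-valued self-map of a compact convex set with these properties has a fixed point $\bar x\in\Psi(\bar x)$. Lemma 2 and (iii) give $\bar x\in\mathrm{Sol}_+(\mathrm{SEP})(\varepsilon,\lambda)$. For single-valued $G$, the same argument applies with $\omega_1$.

⋄ *Continuity.* Put

$$g(x,\lambda)=\max_{y\in K(\lambda)}\inf\rho(-F(x,y,\lambda)).$$

By (i), (iv) and Berge's theorem, $g$ is continuous. By (iv), it is also convex in $x\in K(\lambda)$. Lemma 1(a) yields

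$$\{x\in K(\lambda)\mid g(x,\lambda)<\varepsilon\}\subset\mathrm{Sol}_+(\mathrm{SEP})(\varepsilon,\lambda)\subset\{x\in K(\lambda)\mid g(x,\lambda)\le\varepsilon\}.$$

The left-hand set is nonempty, by the first part applied with a smaller tolerance. By convexity, it is dense in the right-hand set.

The left-hand map is lower semicontinuous in $(\varepsilon,\lambda)$, and the right-hand map is upper semicontinuous with compact values. Thus the closure of the solution map is continuous with compact values, and Hausdorff continuity follows. □

**Remark 4** (a) Condition (iii) holds with $G=F$ whenever $F(x,x,\lambda)\subset\mathcal C$.

(b) The choice $G(x,y,\lambda)=Q(y)$ and $F(x,y,\lambda)=Q(y)-Q(x)$ recovers (SOP). All the problems constructed for our lower bounds are Hausdorff continuous. Hence those bounds also apply to the tolerance needed in Theorem 6.

(c) The continuity step is the usual Slater-type argument. In Danh (2025), it is carried out with $\operatorname{int}\mathbb B_+$, which is empty for a nonsolid cone. For generating cones, the function $\rho$ avoids this difficulty.

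## References

Andô T (1962) On fundamental properties of a Banach space with a cone. Pacific J Math 12:1163–1169

Anh LQ, Danh NH, Tam TN (2020) Continuity of solution maps to parametric set optimization problems via parametric equilibrium problems. Acta Math Vietnamica 45:383–395

Anh LQ, Duoc PT, Tam TN, Thang NC (2021) Stability analysis for set-valued equilibrium problems with applications to Browder variational inclusions. Optim Lett 15:613–626

Azuma K (1967) Weighted sums of certain dependent random variables. Tôhoku Math J 19:357–367

Browder FE (1968) The fixed point theory of multi-valued mappings in topological vector spaces. Math Ann 177:283–301

Bruck RE (1981) On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. Israel J Math 38:304–314

Brunel A, Sucheston L (1974) On B-convex Banach spaces. Math Systems Theory 7:294–299

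Cabello Sánchez F, Castillo JMF, Papini PL (2005) Seven views on approximate convexity and the geometry of K-spaces. J London Math Soc 72:457–477

Danh NH (2025) Semicontinuity conditions for set-valued equilibrium problems and applications to set optimization problems. TOP. https://doi.org/10.1007/s11750-025-00701-6

Deepan U, Kumam P, Chaipunya P (2026) Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. arXiv:2610.41439

Dilworth SJ, Howard R, Roberts JW (2000) On the size of approximately convex sets in normed spaces. Studia Math 140:213–241

Durea M, Florea E-A (2024) Cone-compactness of a set and applications to set-equilibrium problems. J Optim Theory Appl 200:1286–1308

Elton J (1983) Sign-embeddings of $\ell_1^n$. Trans Amer Math Soc 279:113–124

Fan K (1953) Minimax theorems. Proc Natl Acad Sci USA 39:42–47

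Ferro F (1989) A minimax theorem for vector-valued functions. J Optim Theory Appl 60:19–31

Fu JY (2000) Generalized vector quasi-equilibrium problems. Math Methods Oper Res 52:57–64

Hyers DH, Ulam SM (1952) Approximately convex functions. Proc Amer Math Soc 3:821–828

Jahn J, Ha TXD (2011) New order relations in set optimization. J Optim Theory Appl 148:209–236

Janson S (2015) On the tails of the limiting Quicksort distribution. Electron Commun Probab 20, paper 81

Kalton NJ, Roberts JW (1983) Uniformly exhaustive submeasures and nearly additive set functions. Trans Amer Math Soc 278:803–816

Krasnosel'skii MA (1964) Positive solutions of operator equations. Noordhoff, Groningen

Lindenstrauss J, Tzafriri L (1979) Classical Banach spaces II: function spaces. Springer, Berlin

Ribe M (1979) Examples for the nonlocally convex three space problem. Proc Amer Math Soc 73:351–355
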